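# Extreme value index estimation under dependent random truncation: identification and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extreme value index of randomly right-truncated data is shown to be estimable when the truncating variable depends on the variable of interest and has a heavy, light or bounded tail, provided that the conditional tails have convergent Pareto expansions. The minimax rate is obtained, up to powers of $\log n$, from an obstacle problem in the half-plane, and one adaptive estimator attains it. Under Pareto-like truncation the rate remains polynomial even when the heaviest risks form a vanishing share of the observed extremes.

## 1. Introduction

Consider a couple $(\mathbf X,\mathbf Y)$ of positive random variables with joint law $\mathbf P$ and marginal distributions $\mathbf F$ and $\mathbf G$. Under random right truncation, a couple is recorded only if $\mathbf X\le\mathbf Y$. The data $(X_i,Y_i)$, $i=1,\dots,n$, are therefore independent draws from $\mathbf P$ conditioned on this event, whose probability we denote by $p$. The tail $\overline{\mathbf F}=1-\mathbf F$ is regularly varying with index $-1/\gamma_1$, and the aim is to estimate $\gamma_1>0$.

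Gardes and Stupfler (2015) initiated the subject. They took $\mathbf Y$ independent of $\mathbf X$ and heavy-tailed with index $\gamma_2$, and used the fact that the observed $X_i$ then have index $\gamma:=\gamma_1\gamma_2/(\gamma_1+\gamma_2)$. Benchaira, Meraghni and Necir (2016a) obtained a Gaussian approximation to the tail of the product-limit estimator $\mathbf F_n$ of Woodroofe (1985). For $\gamma_1<\gamma_2$, they deduced the consistency and asymptotic normality of

$$
\Big(\sum_{i=1}^k a_i\Big)^{-1}\sum_{i=1}^k a_i\log\frac{X_{n-i+1:n}}{X_{n-k:n}},\qquad a_i:=\frac{\mathbf F_n(X_{n-i+1:n})}{C_n(X_{n-i+1:n})},\tag{1.1}
$$

where $nC_n(x):=\#\{i:X_i\le x\le Y_i\}$. Worms and Worms (2016) treated a deterministic threshold. Kernel and bias-corrected versions are due to Benchaira, Meraghni and Necir (2016b) and Haouas, Necir and Brahimi (2016). All these results require independence and a heavy-tailed $\mathbf Y$. Lower bounds on the error are known for complete data (Hall and Welsh, 1984; Drees, 2001; Carpentier and Kim, 2015), but we know of none for this model.

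Independence is the most consequential of these assumptions. Suppose that a portfolio has two unlabelled classes, with $\mathbf X$ and $\mathbf Y$ independent within each. In the first, losses are Pareto with index $\gamma_1$ and the limits $\mathbf Y$ never exceed some $y^*$. In the second, losses are Pareto with index $\gamma_1'<\gamma_1$ and the limits are Pareto with index $\gamma_2>\gamma_1$. Both margins are regularly varying and $\gamma_1<\gamma_2$. Yet once $X_{n-k:n}>y^*$, statistic (1.1) equals the same statistic computed from the second class alone, so it converges to $\gamma_1'$. Lower limits on the riskier policies thus lead to an underestimated index.

The example also shows that second-order regular variation cannot identify $\gamma_1$ under dependence, because the first class can be altered beyond $y^*$ without affecting the data. Some further structure is needed. In survival analysis it is usually a parametric copula (Chaieb, Rivest and Abdous, 2006; Ding, 2012). For extremes under dependent censoring, see Stupfler (2019).

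We assume instead that the conditional tails of $\mathbf X$ have convergent expansions in negative powers of $x$, or more generally a remainder that is analytic in $\log x$. The exponents are unknown and may form a continuum. The coefficients may depend on $\mathbf Y$ with no smoothness. This is stronger than a second-order bound, but it holds for the usual Burr, Fréchet and generalized Pareto models.

In this model $\gamma_1$ is identified, and we find its minimax rate of estimation for every truncation law and every monotone pattern of dependence in the leading tail coefficient. We solve the same problem under independence, which measures what that assumption is worth.

Several of the tools come from approximation theory. Blaschke products were used for optimal recovery by Fisher and Micchelli (1980). Weighted Fekete points and the discretization of potentials are classical (Saff and Totik, 1997), and Batenkov, Demanet and Mhaskar (2019) applied weighted approximation to noisy extrapolation. The closest analytic result is that of Brown and Grabovsky (2024), who found an arcsine exponent for extrapolating a completely monotone function from an interval to a finite point. Our adaptation step is the intersection of confidence intervals of Goldenshluger and Nemirovski (1997). For complete data, the preprint arXiv:2612.08077 builds honest confidence sets by projecting out finitely many powers.

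Section 2 states the model and the minimax theorems. The estimator and a confidence interval are constructed in Section 3, and Section 4 gives numerical values of the exponents. Section 5 contains the proofs, which rest on four deterministic lemmas placed in the Appendix.

## 2. Main results

Fix $K\ge2$ and $\eta>0$. Write $L:=\log n$, $h:=1/L$ and $\mathbb H:=\{z:\Re z>0\}$. The unit of measurement is chosen so that the tail expansions are valid for $x>1$.

We say that $\mathbf P\in\mathcal P(K)$ if, given $\mathbf Y=y$, the variable $\log\mathbf X$ has on $(0,\infty)$ a density

$$
f_y(s)=c(y)\,\alpha e^{-\alpha s}+e^{-\theta s}r_y(s),\tag{2.1}
$$

where $r_y(z)$ is jointly measurable and analytic in $z\in\mathbb H$, and where, with $\beta:=\theta-\alpha$,

$$
\begin{gathered}
K^{-1}\le\alpha,\beta\le K,\qquad 0\le c(y)\le K,\qquad \sup_{\mathbb H}|r_y|\le K,\\
\mathbf P(\mathbf X\le e^\eta\mid\mathbf Y=y)\ge K^{-1},\qquad \int_{[e^\eta,\infty)}c\,d\mathbf G\ge K^{-1}.
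\end{gathered}\tag{2.2}
$$

Then $\overline{\mathbf F}(x)=x^{-\alpha}\int c\,d\mathbf G+O(x^{-\theta})$, so $\gamma_1=1/\alpha$. After normalization, $c\,d\mathbf G$ is the limit law of $\mathbf Y$ given that $\mathbf X$ is large. We call $c$ the *weight function*. The last inequality in (2.2) is the only restriction on $\mathbf G$.

**Remark 2.1.** Any $r_y(z)=\int_{[0,\infty)}e^{-\lambda z}\nu_y(d\lambda)$ with total variation $\|\nu_y\|\le K$ is allowed. The model therefore covers latent classes within which $\mathbf X$ is Pareto, Burr or Fréchet and $\mathbf Y$ is independent of $\mathbf X$ with a class-specific law. In that case $c(y)$ is proportional to the share of the heaviest class among the units with $\mathbf Y=y$. The model also covers such margins joined by a copula whose density is analytic and uniformly bounded in its first argument near $1$, as for the Frank and Clayton families.

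A *stratum* is an interval $J\subset[e^\eta,\infty)$, and $T_J:=\log\inf J$. When $\mathbf G(J)>0$, put

$$
n_J:=n\mathbf G(J),\qquad c_J:=\frac1{\mathbf G(J)}\int_Jc\,d\mathbf G,\qquad v_J(s):=c_Je^{-\alpha s}+e^{-\theta s},
$$

and

$$
\varphi_J(s):=\frac12\log\frac{n_J}{v_J(s)}-\theta s\quad(0<s\le T_J),\qquad \varphi_J(s):=-\infty\quad(s>T_J).
$$

Thus $e^{-\varphi_J(s)}$ is the noise level of the stratum at $s$, on the scale of the remainder $r_y$. For a function $\varphi$ on $(0,\infty)$, define

$$
D(\varphi):=\inf_{u,S}\ \max\Big\{\beta S+u(S),\ \sup_{s\ge S}\big(\beta s+\varphi(s)\big)\Big\}.\tag{2.3}
$$

Here $S>0$, and $u$ ranges over the nonnegative superharmonic functions on $\mathbb H$ that majorize the obstacle $\varphi$ on $(0,\infty)$. Our rate is

$$
\rho_n:=\inf\big\{c_J^{-1}e^{-D(\varphi_J)}:\ \mathbf G(J)>0,\ c_J\ge1/n\big\}.
$$

**Theorem 2.1.** *There is an estimator $\widehat\gamma_1$, depending only on $\eta$, and there are constants $C,K',n_0$, depending only on $K$ and $\eta$, such that the following hold for all $n\ge n_0$ and $\mathbf P\in\mathcal P(K)$.*

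*(i) We have $\rho_n\le e^{-\sqrt L/C}$ and, with probability at least $1-1/n$,*
$$|\widehat\gamma_1-\gamma_1|\le L^C\rho_n .$$

*(ii) Suppose that $c$ is monotone. There exist $\mathbf P^0,\mathbf P^1\in\mathcal P(K')$, with the same $\theta$ as $\mathbf P$, such that every estimator $\widetilde\gamma$ based on the truncated sample satisfies*
$$\max_{i=0,1}\mathbf P^i\big(|\widetilde\gamma-\gamma_1(\mathbf P^i)|\ge L^{-C}\rho_n\big)\ge1/3 .$$
*Their truncation laws, weight functions and rates are within a factor $C$ of $\mathbf G$, $c$ and $\rho_n$. Under both, $\mathbf X$ given $\mathbf Y$ is a mixture of exact Pareto laws.*

Under independence, $c$ is constant and the strata can be pooled. With $J(s):=[e^{\max(s,\eta)},\infty)$, set

$$
\varphi_*(s):=\sup_J\varphi_J(s)=\varphi_{J(s)}(s),\qquad \rho_n^*:=e^{-D(\varphi_*)},
$$

where $\varphi_*(s)=-\infty$ if $\mathbf G(J(s))=0$.

**Theorem 2.2.** *For the independent laws in $\mathcal P(K)$, both assertions of Theorem 2.1 hold with $\rho_n^*$ in place of $\rho_n$ and with an estimator $\widehat\gamma_1^{\,*}$. The laws $\mathbf P^0,\mathbf P^1$ are then independent as well, and both have truncation law $\mathbf G$.*

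Independence thus replaces $\sup_JD(\varphi_J)$ by $D(\sup_J\varphi_J)$. The obstacle problem can be solved in the main cases of interest.

**Corollary 2.1.** *Let $\mathbf P\in\mathcal P(K)$ be fixed.*

*(i) Suppose that $\mathbf P(\mathbf Y\ge y)\asymp y^{-1/\gamma_2}$ and $c(y)\asymp y^{-\mu}$ on $[1,\infty)$. If $\mu=0$ or $\mu\ge\beta$, then $\rho_n\asymp n^{-\kappa}$, where $\kappa$ is the unique root in $(0,1/2)$ of*
$$
b(1-\cos\pi\kappa)+\Big(\mu+\frac\kappa{\gamma_2}\Big)\sin\pi\kappa=\beta,\qquad b:=\begin{cases}\beta+\alpha/2,&\mu=0,\\ (\alpha+\beta)/2,&\mu\ge\beta.\end{cases}\tag{2.4}
$$
*For $0<\mu<\beta$ the rate lies between those for $\mu=0$ and $\mu=\beta$. Under independence,*
$$
\rho_n^*\asymp n^{-\kappa_*},\qquad \kappa_*:=\frac1\pi\arccos\frac1{1+2\beta\gamma}.\tag{2.5}
$$

*(ii) If $c\,d\mathbf G$ has a finite right endpoint $y^*$, then $\log(1/\rho_n)\sim2\sqrt{\beta L\log y^*/\pi}$.*

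*(iii) If $c\asymp1$ and $-\log\mathbf P(\mathbf Y\ge y)=y^{\lambda+o(1)}$ with $\lambda>0$, then $\log(1/\rho_n)\sim2\sqrt{\beta L\log L/(\pi\lambda)}$.*

*(iv) If $\mathbf P$ is independent then, whatever $\mathbf G$ may be, $\rho_n^*/C\le\rho_n\le C(\rho_n^*)^{\sqrt{2/\pi}}$.*

**Remark 2.2.** Consider two Pareto classes with exponents $\alpha$ and $\theta$, and let $\mu>\beta$ in (i). The heavier class supplies a share of order $x^{\beta-\mu}\to0$ of the observed exceedances over $x$, yet its index is estimable at a polynomial rate. Part (ii) covers the example of Section 1, where (1.1) is inconsistent. Part (iv) says that when $c$ is bounded away from zero, giving up independence costs asymptotically less than $21\%$ of the exponent.

## 3. Tail index estimation

For a stratum $J$ and $0<t\le T_J-h$, define the counts

$$
M_J:=\#\{i:X_i\le e^\eta,\ Y_i\in J\},\qquad N_J(t):=\#\{i:t<\log X_i\le t+h,\ Y_i\in J\}.
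$$

Both rectangles lie in $\{x\le y\}$, so truncation does not distort the ratio $\widehat Q_J(t):=N_J(t)/M_J$. By (2.1), this ratio estimates

$$
Q_J(t):=\frac{\mathbf EN_J(t)}{\mathbf EM_J}=d_Je^{-\alpha t}+e^{-\theta t}\widetilde r_J(t),\tag{3.1}
$$

where

$$
d_J:=\frac{(1-e^{-\alpha h})\int_Jc\,d\mathbf G}{\mathbf P(\mathbf X\le e^\eta,\mathbf Y\in J)},\qquad
\widetilde r_J(z):=\frac{\int_J\int_0^he^{-\theta x}r_y(z+x)\,dx\,d\mathbf G(y)}{\mathbf P(\mathbf X\le e^\eta,\mathbf Y\in J)}.
$$

Without the second term of (3.1), we would have $Q_J(t+h)=e^{-\alpha h}Q_J(t)$. That term may well be the larger one, so we filter it out. For nodes $0<t_1<\dots<t_m$ and a number $\vartheta>0$, let

$$
B(z):=\prod_{j=1}^m\frac{z-t_j}{z+t_j},\qquad w_j:=\frac{e^{\vartheta t_j}}{B'(t_j)},
$$

and set

$$
\widehat P_k:=\sum_jw_j\widehat Q_J(t_j+kh),\quad k=0,1,\qquad
\Delta:=4\sum_jt_j+L\sum_j|w_j|\frac{\sqrt{N_J(t_j)+N_J(t_j+h)+L}}{M_J}.
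$$

For $\theta'\ge0$, let $\mathcal A(\theta')$ be the set of $a\in[1/L,L]$ such that

$$
|\widehat P_1-e^{-ah}\widehat P_0|\le2\Delta\tag{3.2}
$$

for every $\vartheta\in(0,\theta']$, every stratum with $M_J\ge1$, and every finite set of rational nodes in $(0,T_J-2h]$. It is enough to use the strata whose endpoints are observed values of $Y$.

The sets $\mathcal A(\theta')$ are compact intervals that decrease with $\theta'$. Let $\widehat\alpha$ be the smallest point common to all the nonempty ones, and put

$$\widehat\gamma_1:=1/\widehat\alpha .$$

Under independence, $Q_J$ does not depend on $J$. We then use the stratum $J(t_j+2h)$ at the node $t_j$, allowing all node sets whose denominators are positive. This defines $\mathcal A^*(\theta')$ and $\widehat\gamma_1^{\,*}$.

**Theorem 3.1.** *Let $\mathbf P\in\mathcal P(K)$ and $n\ge n_0(K,\eta)$. With probability at least $1-1/n$, the interval $\mathcal A(\theta)$ contains $\alpha$ and has length at most $L^C\rho_n$. Under independence, the same holds for $\mathcal A^*(\theta)$ with $\rho_n^*$.*

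**Remark 3.1.** The point estimator uses no knowledge of $\theta$, $c$ or $\mathbf G$, and no sample fraction has to be selected. Any known lower bound $\theta'\le\theta$ gives a confidence interval $\mathcal A(\theta')$ whose coverage is uniform over the model.

## 4. Numerical illustration

Table 1 evaluates (2.4) and (2.5) for $\beta=\alpha$, which corresponds to a second-order parameter equal to $-1$. For comparison, it includes the exponent $\beta\gamma/(1+2\beta\gamma)$ obtained by balancing the bias and variance of (1.1) under independence and $\gamma_1<\gamma_2$. The entries are theoretical exponents. No simulation is reported.

| $\gamma_1/\gamma_2$ | Estimator (1.1) | Independent | Dependent, $\mu=0$ | Dependent, $\mu=2\beta$ |
|---|---|---|---|---|
| $1/4$ | 0.308 | 0.374 | 0.372 | 0.145 |
| $1$ | not covered | 0.333 | 0.326 | 0.139 |
| $4$ | not covered | 0.247 | 0.232 | 0.122 |

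*Table 1. Exponents $\kappa$ in the rate $n^{-\kappa}$.*

Dependence alone costs little. The substantial loss arises when the heaviest risks are truncated more severely than the others.

## 5. Proofs

Throughout, $n$ is large and $C$ is a constant, depending only on $K$ and $\eta$, that may change from line to line. A *profile* is a nonincreasing function $\varphi:(0,\infty)\to[-\infty,\infty)$ such that

$$
\beta s+\varphi(s)\le L-\frac s{2K},\qquad -\infty<\varphi(0+)\le\varphi(\eta)+2K\eta .\tag{5.1}
$$

We extend it by $\varphi(s):=\varphi(0+)$ for $s\le0$.

The slope of $\varphi_J$ on $(0,T_J)$ lies in $[-\theta,-\theta/2]$, and

$$
\varphi_J(s)\le\tfrac12\log n_J,\qquad \beta s+\varphi_J(s)\le\tfrac12\log(n_J/c_J)-\alpha s/2 .\tag{5.2}
$$

Hence $\varphi_J$ is a profile when $c_J\ge1/n$, and so is $\varphi_*$. Taking $u$ constant and $S\downarrow0$ in (2.3) gives

$$
c_Je^{D(\varphi_J)}\le\max\big(c_J,\ c_J\sqrt{n_J},\ \sqrt{c_Jn_J}\big)\le K\max(1,\sqrt{n_J}).\tag{5.3}
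$$

The stratum $J_0:=[e^\eta,\infty)$ has $c_{J_0}\ge K^{-1}$ and $\mathbf G(J_0)\ge K^{-2}$. Therefore $\varphi_{J_0}(\eta)\ge L/2-C$, and Lemma 6.1(i) yields

$$
\rho_n\le e^{-\sqrt L/C},\qquad\text{and likewise}\qquad\rho_n^*\le e^{-\sqrt L/C}.\tag{5.4}
$$

### 5.1. Proof of Theorem 2.1

On the event of Theorem 3.1, the interval $\mathcal A(\theta)$ is nonempty and so contains $\widehat\alpha$. With (5.4), this proves (i).

For (ii), put $\delta:=L^{-C_1}\rho_n$, where $C_1$ is a large constant, and $\alpha':=\alpha+\delta$. The Taylor coefficients of

$$
\Phi(z):=\frac{\alpha e^{\beta z}-\alpha'e^{(\beta-\delta)z}}{K\delta}
$$

are dominated in modulus by those of $(1+z)e^{\beta z}$, because $|\alpha\beta^k-\alpha'(\beta-\delta)^k|\le\delta(\alpha k\beta^{k-1}+\beta^k)$.

Since $c$ is monotone, the set $J_0\cap\{c\ge1/n\}$ can be partitioned into at most $CL^2$ intervals $J$ with two properties. First, $\sup_Jc\le2\inf_Jc$. Second, either $J\subset[e^{T_J},e^{T_J+h}]$ or $T_J\ge2KL$.

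For $y$ in a cell $J$ of positive mass, let $\nu_y$ be the signed measure that Lemma 6.4 associates with $\Phi$ and $\varphi_J$. For $y<e^\eta$, use the measure associated with $\varphi_{J_0}$. For all other $y$, take $\nu_y=0$. With $m_y^\pm(s):=K\delta\int e^{-\lambda s}\nu_y^\pm(d\lambda)$, define for $s>0$

$$
\begin{aligned}
f_y^0(s)&:=c(y)\{\alpha e^{-\alpha s}+e^{-\theta s}m_y^-(s)\}+\theta e^{-\theta s},\\
f_y^1(s)&:=c(y)\{\alpha'e^{-\alpha's}+e^{-\theta s}m_y^+(s)\}+\theta e^{-\theta s}.
\end{aligned}
$$

Let $\mathbf P^i$ give $(\log\mathbf X,\mathbf Y)$ the law proportional to $f_y^i(s)\,ds\,\mathbf G(dy)$.

Every stratum used satisfies $c_Je^{D(\varphi_J)}\le1/\rho_n$. Thus $c(y)m_y^\pm(0)\le L^C\delta/\rho_n\le1/K$ when $C_1$ is large, and $Z_i(y):=\int_0^\infty f_y^i$ lies in $[1,K+2]$. The law $\mathbf P^i$ has weight function $c/Z_i$ and truncation law proportional to $Z_i\,d\mathbf G$. Its conditional laws are Pareto mixtures, and it belongs to $\mathcal P(K')$ for a suitable $K'$.

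Passing from $\mathbf P$ to $\mathbf P^i$ changes $\log c_J$, $\varphi_J(s)$ and $\beta s$ by $O(1)$ for $s\le CL$. By (5.2), only this range matters in (2.3). Strata with $c_J\asymp1/n$ do not affect the rate, by (5.3) and (5.4). Hence $\rho_n(\mathbf P^i)\asymp\rho_n$.

It remains to compare the two observed laws. We have

$$
f_y^0(s)-f_y^1(s)=K\delta\,c(y)e^{-\theta s}\Big\{\Phi(s)-\int e^{-\lambda s}\nu_y(d\lambda)\Big\}.
$$

If $y$ is in a cell $J$ and $s\le\min(\log y,2KL)$, then $s-h\le T_J$ and $f_y^0(s)\ge v_J(s)/C$. Lemma 6.4 gives

$$
\frac{(f_y^0(s)-f_y^1(s))^2}{f_y^0(s)}\le L^C\Big(\frac\delta{\rho_n}\Big)^2\frac{e^{-2\theta s-2\varphi_J(s-h)}}{v_J(s)}\le\frac{L^C(\delta/\rho_n)^2}{n\mathbf G(J)}.\tag{5.5}
$$

Three regions remain.

- For $y<e^\eta$ and $s\le\log y$, bound (5.5) holds with $J=J_0$.
- For $y\in J_0$ with $c(y)<1/n$, the left side of (5.5) is at most $C\delta^2(1+s)^2e^{-\alpha s}/n$.
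- The region $s>2KL$ has mass at most $Cn^{-2}$ under either $f_y^i$.

Summing over the cells and these regions, we obtain

$$
n\iint_{s\le\log y}\Big(\sqrt{f_y^0}-\sqrt{f_y^1}\Big)^2ds\,d\mathbf G\le L^{C-2C_1}+C\delta^2+C/n .
$$

Both unnormalized measures give the region $\{s\le\log y\}$ a mass of at least $(1-e^{-\theta\eta})K^{-2}$. Normalizing them on this region multiplies the squared Hellinger distance by at most $C$.

For large $C_1$, the total variation distance between the laws of the two samples is therefore at most $1/3$. The two indices differ by at least $\delta/(2K^2)$, and the two-point testing bound proves (ii). $\square$

### 5.2. Proof of Theorem 2.2

The upper bound again follows from Theorem 3.1. For the lower bound, repeat the construction with $\delta:=L^{-C_1}\rho_n^*$, using for all $y$ the single measure associated with $\varphi_*$. Then $f_y^i=f^i$ does not depend on $y$, so both laws are independent with truncation law $\mathbf G$. As in (5.5), for $s\le2KL$,

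$$
\frac{(f^0(s)-f^1(s))^2}{f^0(s)}\,\mathbf G(J(s-h))\le\frac{L^C(\delta/\rho_n^*)^2}n .
$$

Since $\mathbf P(\mathbf Y\ge e^s)\le K^2\mathbf G(J(s-h))$, the same Hellinger bound holds. $\square$

### 5.3. Proof of Corollary 2.1

In this proof, constants may depend on $\mathbf P$. We use the functions $\omega_t$ and the comparison principle stated at the start of the Appendix.

*(i)* Let $b>0$ and $a,\mu\ge0$ with $\beta<b+\mu$. Put $\ell_T:=(L-aT)/2$, and let $\chi_T(s):=\ell_T-bs$ on $(0,T]$ and $\chi_T:=-\infty$ beyond. The function

$$
H(\phi):=\frac\beta{\sin\phi}-b\tan\frac\phi2-\frac{a\phi}\pi-\mu
$$

decreases on $(0,\pi/2]$ from $+\infty$ to a negative value. Denote its zero by $\phi^*=\pi\kappa$. We claim that

$$
\sup_{T>0}\{D(\chi_T)-\mu T\}=\kappa L,\tag{5.6}
$$

with the supremum attained at some $T$ proportional to $L$.

For $T\le T_1:=L/(a+\pi b)$, the function

$$
V_T:=\frac{\pi b}2\int_0^T\omega_t\,dt+\Big(\ell_T-\frac{\pi bT}2\Big)\omega_T
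$$

is nonnegative and superharmonic. Integration shows that $V_T=\chi_T$ on $(0,T]$. On $[T,\infty)$ it is convex and equals $\frac2\pi\ell_T\arcsin(T/s)-b(s-\sqrt{s^2-T^2})$. With $s=T/\sin\phi$, this reads

$$
\beta s+V_T(s)-\mu T=L\phi/\pi+TH(\phi).\tag{5.7}
$$

Choosing $\phi=\phi^*$ gives $D(\chi_T)\le\kappa L+\mu T$ for $T\le T_1$.

For $T>T_1$, take $u=V_{T_1}$ and $S=T_1/\sin\phi^*$. The slope of $u$ is at least $-b$, so $u(s)\ge\ell_{T_1}-bs\ge\chi_T(s)$ for all $s$. For $S\le s\le T$, the inequality $\beta-b<\mu$ gives

$$
\beta s+\chi_T(s)\le\beta S+u(S)+\mu(s-S)\le\kappa L+\mu T .
$$

The same upper bound on $D(\chi_T)$ follows.

For the reverse inequality, note that $\beta\ge b(1-\cos\phi^*)$. Hence

$$
-H'(\phi^*)=\frac{\beta\cos\phi^*}{\sin^2\phi^*}+\frac b{1+\cos\phi^*}+\frac a\pi\ge b+\frac a\pi ,
$$

so $T:=L/(\pi|H'(\phi^*)|)\le T_1$. For this $T$, the point $\phi^*$ is critical in (5.7). By convexity, $\beta s+V_T(s)\ge\kappa L+\mu T$ for all $s\ge T$. Every majorant $u$ of $\chi_T$ dominates $V_T$, which settles the case $S\ge T$ in (2.3). If $S<T$, the second term in (2.3) is at least $\beta T+V_T(T)$. This proves (5.6).

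Now take $a=1/\gamma_2$ and $b$ as in (2.4). Every stratum satisfies $c_J\le Ce^{-\mu T_J}$ and $\varphi_J\le\chi_{T_J}+C$. For $J=[e^T,\infty)$, the reverse inequalities hold up to constants. Thus (5.6) gives $\rho_n\asymp n^{-\kappa}$.

Multiplying $c_J$ by $x\ge1$ lowers $\varphi_J$ by at most $\frac12\log x$. Hence $c_Je^{D(\varphi_J)}$ is nondecreasing in $c_J$, which settles the case $0<\mu<\beta$.

Under independence, $\varphi_*(s)=L/2-bs+O(1)$ with $b=\beta+1/(2\gamma)$. When $a=\mu=0$, the argument above also applies to $T=\infty$. It gives $b(1-\cos\pi\kappa_*)=\beta$, which is (2.5).

*(ii) and (iii).* If $T_J\le T=o(L)$, take $u=(L/2)\omega_T$ and $S=\sqrt{TL/(\pi\beta)}$ to get

$$D(\varphi_J)\le(2+o(1))\sqrt{\beta TL/\pi}.$$

Lemma 6.1(i) gives the matching lower bound whenever $\varphi_J(T)\sim L/2$.

In (ii), only strata with $T_J\le\log y^*$ have $c_J>0$. For the lower bound, use $J(\log y^*-\epsilon)$.

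In (iii), strata with $T_J>(1+\epsilon)\lambda^{-1}\log L$ have $n_J\le1$ and are excluded by (5.3). For the lower bound, use $J((1-\epsilon)\lambda^{-1}\log L)$. In both cases, let $\epsilon\downarrow0$.

*(iv)* The first inequality follows from $\varphi_J\le\varphi_*$. For the second, let $\Gamma:=\sup_ss\varphi_*(s)$. The function $\beta s+\varphi_*(s)$ is within a constant of a nonincreasing function. The choice $u=\Re(\Gamma/z)$, $S=\sqrt{\Gamma/\beta}$ therefore gives $D(\varphi_*)\le2\sqrt{\beta\Gamma}+C$. Lemma 6.1(i), applied to the strata $J(s)$, gives $\sup_JD(\varphi_J)\ge2\sqrt{2\beta\Gamma/\pi}$. $\square$

### 5.4. Proof of Theorem 3.1

We use the Vapnik–Chervonenkis relative deviation inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a class of sets with shatter function $\mathcal S$, each of the bounds $P-P_n\le x\sqrt P$ and $P_n-P\le x\sqrt{P_n}$ holds uniformly, outside an event of probability at most $4\mathcal S(2n)e^{-nx^2/4}$.

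For rectangles, $\mathcal S(2n)\le(2n+1)^4$. Hence, with probability at least $1-1/n$, the count $Z$ of every rectangle satisfies

$$
|Z-\mathbf EZ|\le5\sqrt{L\max(Z,\mathbf EZ)},\qquad \max(Z,\mathbf EZ)\le2\min(Z,\mathbf EZ)+25L,\tag{5.8}
$$

the second inequality being a consequence of the first. We work on this event.

*Coverage.* By (2.2), for large $n$,

$$
\sup_{\mathbb H}|\widetilde r_J|\le K^2h\le1,\qquad Q_J\le Chv_J\le1,\qquad d_J\ge hc_J/C .
$$

If $\mathbf G(J)=0$, we take $d_J=\widetilde r_J=0$, or their common values under independence. In all cases $\mathbf EN_J=Q_J\mathbf EM_J$, and (5.8) gives

$$
|N_J-Q_JM_J|\le|N_J-\mathbf EN_J|+Q_J|M_J-\mathbf EM_J|\le C\sqrt{L(\mathbf EN_J+L)}\le L\sqrt{N_J+L}.
$$

For $\vartheta\le\theta$ and $k=0,1$, apply Lemma 6.2(i) to the function $e^{\vartheta z-\theta(z+kh)}\widetilde r_J(z+kh)$. Together with (3.1), this yields

$$
|\widehat P_k-e^{-k\alpha h}d_JI|\le\Delta,\qquad I:=\sum_j\frac{e^{(\vartheta-\alpha)t_j}}{B'(t_j)}.\tag{5.9}
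$$

Thus $a=\alpha$ satisfies (3.2) for all strata and node sets at once. Under independence, $d_J$ and $\widetilde r_J$ do not depend on $J$, so (5.9) also holds when the stratum varies with the node.

*Length.* Choose $J$ with $c_J\ge1/n$ and $c_Je^{D(\varphi_J)}\ge1/(2\rho_n)$. By (5.3) and (5.4), we have $n_J\ge e^{\sqrt L/C}$, so Lemma 6.3 applies to $\varphi_J$. Use its nodes, which lie in $(0,T_J-2h]$, and take $\vartheta=\theta$.

By (6.2) and (5.4), each node $t$ satisfies

$$\max(1,c_Je^{\beta t})\,e^{\varphi_J(t+2h)}\ge L .$$

The left side is at most $C\sqrt{n_Jv_J(t)}$, so $n_Jv_J(t)\ge L^2/C$. Also $\mathbf EM_J\ge n_J/K$. It follows from (5.8) that $M_J\ge\mathbf EM_J/3$ and that

$$
\frac{\sqrt{N_J(t)+N_J(t+h)+L}}{M_J}\le C\sqrt{\frac{v_J(t)}{n_J}}\le Ce^{-\theta t-\varphi_J(t+2h)} .
$$

Inequality (6.3) now gives $\Delta\le L^C\rho_n\,d_JI$. In particular, $\widehat P_0\ge d_JI/2$ by (5.9) and (5.4). For any $a\in\mathcal A(\theta)$,

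$$
\frac he|a-\alpha|\le|e^{-ah}-e^{-\alpha h}|\le\frac{4\Delta}{\widehat P_0}\le L^C\rho_n .
$$

Under independence, apply Lemma 6.3 to $\varphi_*$ and make the same estimates with $J=J(t+2h)$ at the node $t$. $\square$

**Concluding notes**

Within model (2.1), consistent estimation of $\gamma_1$ needs neither independence, nor a heavy-tailed truncating variable, nor the inequality $\gamma_1<\gamma_2$. These features affect only the rate, through the functional $D$.

The results have several limits. The analytic condition is an extrapolation assumption, and a level beyond which it holds must be supplied. The model requires $\mathbf Y$, given that $\mathbf X$ is large, to have a limit law absolutely continuous with respect to $\mathbf G$. This excludes tail-dependent copulas and correlated Gaussian ones. The lower bound is proved for monotone weight functions, whereas the upper bound holds for all of them. The powers of $\log n$ have not been optimized, and the estimator has not been tuned for moderate samples.

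Extreme quantiles would also require the constant $\int c\,d\mathbf G$. Under dependence, this constant can involve values of $\mathbf Y$ too small to be observed, so further assumptions would be needed.

## 6. Appendix

Let $g(z,t):=\log|(z+t)/(z-t)|$ be the Green function of $\mathbb H$ with pole $t>0$. For a set of nodes, $U:=-\log|B|=\sum_jg(\cdot,t_j)$ is nonnegative and superharmonic. It is convex and decreasing on $(t_m,\infty)$.

Let $\omega_t$ be the harmonic measure of the slit $(0,t]$ in $\mathbb H$, extended by $1$ on the slit. It is superharmonic, and $\omega_t(s)=\frac2\pi\arcsin(t/s)$ for $s\ge t$.

We use the following *comparison principle*. Let $V=\int_{(0,T]}\omega_t\,\sigma(dt)$ for a finite positive measure $\sigma$. If a nonnegative superharmonic function $u$ satisfies $u\ge V$ on $(0,T]$, then $u\ge V$ on $\mathbb H$. Indeed, $u-V$ is superharmonic and bounded below off the slit. Its lower limits are nonnegative at all boundary points except possibly $0$ and $\infty$, so the extended minimum principle applies.

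Directly from (2.3), $D$ is nonnegative and monotone, and $D(\varphi+x)\le D(\varphi)+x$ for constants $x\ge0$. For a profile, $D(\varphi)\le L$.

**Lemma 6.1.** *(i) If $\varphi$ is nonincreasing and $\varphi(T)\ge0$, then $D(\varphi)\ge2\sqrt{2\beta T\varphi(T)/\pi}$.*

*(ii) If $\varphi$ is a profile and $|x|\le3h$, then $|D(\varphi(\cdot+x))-D(\varphi)|\le C$.*

*Proof.* (i) Every majorant satisfies $u\ge\varphi(T)\omega_T$. For $S\ge T$, the first term in (2.3) is thus at least $\beta S+2T\varphi(T)/(\pi S)$. For $S<T$, the second is at least $\beta T+\varphi(T)$. Apply the arithmetic–geometric mean inequality in each case.

(ii) Let $\psi_1,\psi_2$ be two such translates and let $k:=1+12h/\eta$. Then $\psi_1(ks)\le\psi_2(s)+C$. For $s\ge\eta/2$ this follows from monotonicity, and for $s<\eta/2$ from (5.1).

Replace a nearly optimal pair $(u,S)$ for $\psi_2$ by $(u(\cdot/k)+C,kS)$. Since $S\le CL$, the first term in (2.3) increases by at most $C$. The same is true of the second term on the range $s\le CL$. Beyond that range it is negative, by (5.1). Thus $D(\psi_1)\le D(\psi_2)+C$. $\square$

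**Lemma 6.2.** *For any nodes $0<t_1<\dots<t_m$, the following hold.*

*(i) If $r$ is analytic on $\mathbb H$ with $|r|\le1$, then $\big|\sum_jr(t_j)/B'(t_j)\big|\le4\sum_jt_j$.*

*(ii) We have*
$$
\sum_j\frac{e^{\beta t_j}}{B'(t_j)}\ge\frac{t_m}{e(4\beta t_m+3)}\ \inf_{s>t_m}e^{\beta s+U(s)} .
$$

*Proof.* (i) Integrate $r/B$ around the half-disc of radius $\varrho:=2\sum t_j$, approaching its diameter from inside $\mathbb H$. On the diameter, $|B|=1$. On the arc, $|1/B|\le\prod(\varrho+t_j)/(\varrho-t_j)\le3$, because $\log\frac{1+x}{1-x}$ is superadditive. The sum of the residues is therefore at most $(2+3\pi)\varrho/(2\pi)\le2\varrho$ in modulus.

(ii) For $|z|>t_m$, expand

$$
E(z):=\frac{e^{\beta z}}{B(z)}=e^{\beta z}\prod_j\frac{1+t_j/z}{1-t_j/z}=\sum_{k\in\mathbb Z}a_kz^k .
$$

The sum to be bounded is $a_{-1}$. The sequence $(a_k)$ is positive. It is a convolution of log-concave sequences without internal zeros, so it is log-concave (Hoggar, 1974, applied to finite truncations).

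Put $S:=a_{-1}/a_0$. Log-concavity gives $a_kS^k\le a_0$ for all $k$. As $t_m$ is a pole of $E$, this forces $S\ge t_m$. Writing $1/B=\sum_{l\ge0}b_lz^{-l}$, we also have $a_k=\sum_lb_l\beta^{k+l}/(k+l)!$ for $k\ge0$, whence $a_{k+1}\le\beta a_k/(k+1)$.

Let $N:=\lceil4\beta S\rceil$ and $s:=S(1+1/N)$. From $k=N$ on, successive terms $a_ks^k$ decrease by a factor of at least $2$. Therefore

$$
E(s)\le a_0\sum_{k\le N}(1+1/N)^k+a_0(1+1/N)^N\le e(N+2)a_0 .
$$

It follows that $a_{-1}=Sa_0\ge SE(s)/\{e(4\beta S+3)\}$, which implies the claim. $\square$

**Lemma 6.3.** *Let $\varphi$ be a profile with $\varphi(\eta)\ge2\log L$, and let $D=D(\varphi)$. There is a nonempty finite set of rational nodes such that*

$$h\le t_j\le CL,\tag{6.1}$$

$$
\varphi(t_j+2h)\ge\log L\quad\text{or}\quad\beta t_j+\varphi(t_j+2h)\ge D-C\log L,\tag{6.2}
$$

*for each $j$, and*

$$
\sum_jt_j+\sum_j\frac{e^{-\varphi(t_j+2h)}}{|B'(t_j)|}\le L^Ce^{-D}\sum_j\frac{e^{\beta t_j}}{B'(t_j)} .\tag{6.3}
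$$

*Proof.* Put $\psi:=\varphi(\cdot+2h)-\log L-1$. By Lemma 6.1(ii), $D(\psi)\ge D-C\log L$. For finite sets of rationals in $[h,\infty)$, consider the energy

$$\sum_j\psi(t_j)-\sum_{i<j}g(t_i,t_j).$$

It is bounded above, because $\psi\le L$, $\psi<0$ beyond $CL$, and $g\ge1/(CL^2)$ on $[h,CL]^2$. Choose a set whose energy is within $1$ of the supremum. It is nonempty, since $\psi>1$ near $h$.

Adding or deleting one point shows that

$$
U(s)\ge\psi(s)-1\quad(s>h),\qquad U_j:=\sum_{i\ne j}g(t_i,t_j)\le\psi(t_j)+1 .\tag{6.4}
$$

For irrational $s$, the first inequality follows by approximation from the left. The second gives (6.1), the first alternative in (6.2), and $m\le CL^3$. Since $1/|B'(t_j)|=2t_je^{U_j}$, the left side of (6.3) is at most $3\sum t_j\le L^C$.

Let $s_0$ minimize $\beta s+U(s)$ on $(t_m,\infty)$. The function $u:=U+1+\Re(1/z)$ majorizes $\psi$, since $1/s\ge L$ for $s\le h$. Taking $S=s_0+1$ in (2.3), we find that one of two cases occurs.

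*Case 1: $\beta s_0+U(s_0)\ge D-C\log L$.* Then (6.3) follows from Lemma 6.2(ii).

*Case 2: some rational $s>s_0$ satisfies $\beta s+\psi(s)\ge D-C\log L$.* By (5.1), $s\le CL$. Add $s$ as a node. It satisfies the second alternative in (6.2). Below, $U$ still refers to the old nodes.

From $\beta=-U'(s_0)\ge2t_m/(s_0^2-t_m^2)$ we get $e^{g(t_j,s)}\le e^{g(t_m,s_0)}\le L^C$. By (6.4), the left side of (6.3) for the enlarged set is at most

$$L^C\big(1+e^{U(s)-\psi(s)}\big)\le L^Ce^{U(s)-\psi(s)} .$$

The function $\beta x+U(x)$ increases for $x\ge s_0$. By Lemma 6.2(ii), the sum on the right side of (6.3) is therefore at least $L^{-C}e^{\beta s+U(s)}$. The ratio of the two is at most $L^Ce^{-\beta s-\psi(s)}\le L^Ce^{-D}$. $\square$

**Lemma 6.4.** *Let $\varphi$ be a profile and $D=D(\varphi)$. Let $\Phi$ be an entire function whose Taylor coefficients are real and dominated in modulus by those of $(1+z)e^{\beta z}$. There is a signed measure $\nu$ on $[0,\infty)$ with $\|\nu\|\le L^Ce^D$ such that*

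$$
\Big|\Phi(s)-\int e^{-\lambda s}\nu(d\lambda)\Big|\le L^C(1+s)\,e^{D-\varphi(s-h)},\qquad s>0 .
$$

*Proof.* Put $\psi:=\varphi(\cdot-3h)$. By Lemma 6.1(ii), there are a majorant $u$ of $\psi$ and a number $S\le CL$ with

$$
\beta S+u(S)\le D+C,\qquad \beta s+\psi(s)\le D+C\quad(s\ge S).\tag{6.5}
$$

If $S<\eta/2$, the second inequality extends to all $s>0$ by (5.1), and $\nu=0$ will do. Assume that $S\ge\eta/2$, and put $S':=Se^{2h}$. Then $S'-S\le C$.

*Step 1: discretization.* We construct nodes in $[h,Se^h]$ such that

$$
U\ge\psi-C\log L\ \text{ on }[2h,S],\qquad U(S')\le u(S)+C\log L .\tag{6.6}
$$

The balayage of a nonnegative superharmonic function onto a compact segment is the Green potential of a positive measure carried by that segment. It is no larger than the function. It equals the function on the segment, which is non-thin at each of its points (Armitage and Gardiner, 2001, Chapters 5 and 7).

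Apply this to $\min(u,L)$ and $[h,S]$, obtaining $u_1=\int g(\cdot,t)\,\sigma(dt)$. Since $g\ge2h/S$ on $[h,S]^2$, we have $\|\sigma\|\le CL^3$. Next let

$$u_2(s):=h^{-1}\int_0^hu_1(se^{-x})\,dx .$$

This is the potential of a measure $\widetilde\sigma$ on $[h,Se^h]$ whose density with respect to $dt/t$ is at most $CL^4$. As $\psi$ is nonincreasing, $u_2\ge\psi$ on $[2h,S]$. As $u_1$ is nonincreasing on $[S,\infty)$, we have $u_2(S')\le u(S)$.

The kernel $g(s,t)$ is a decreasing function of $x=|\log(s/t)|$ and is at most $\log(1+2/x)$. Splitting at $x=L^{-4}$ shows that any part of $\widetilde\sigma$ of mass at most $1$ has potential at most $C\log L$ on $(0,\infty)$.

Cut $[h,Se^h]$ into consecutive intervals of $\widetilde\sigma$-mass $1$, except for the last, whose mass is at most $1$. Take all their endpoints as nodes.

For $s\in[2h,S]$, the interval containing $s$ contributes at most $C\log L$ to $u_2(s)$. Every other interval contributes at most $g(s,t)$, where $t$ is its endpoint nearest to $s$, and these endpoints are distinct. This proves the first part of (6.6).

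Each interval of mass $1$ contributes to $u_2(S')$ at least $g(S',t)$, where $t$ is its left endpoint. At most two nodes remain, and each adds at most $\log(1+2/h)$ to $U(S')$. This proves the second part.

*Step 2: the measure.* Let $\Phi_1(z):=\Phi(z-2h)$. The Laurent coefficients at infinity of $E:=\Phi_1/B$ are dominated in modulus by those of $\overline E(z):=2(1+z)e^{\beta z}/B(z)$. By (6.5) and (6.6),

$$A:=\overline E(S')\le L^Ce^D .$$

Split $E=E_++E_-$ into nonnegative and negative powers of $z$. Then $E_+$ is entire, and

$$
|E_+(z)|\le A\quad(|z|\le S'),\qquad |E_-(z)|\le AS'/|z|\quad(|z|\ge S').
$$

The function $R:=BE_-=\Phi_1-BE_+$ is real and rational. It vanishes at infinity and has poles only at the points $-t_j$. On the imaginary axis $|B|=1$, so $|R(iy)|\le2A\min(1,S'/|y|)$.

By the Paley–Wiener and Plancherel theorems, $R(z)=\int_0^\infty e^{-\lambda z}k(\lambda)\,d\lambda$ for a real function $k$ with $\|k\|_2\le CA\sqrt{S'}$. Set $\nu(d\lambda):=e^{-2h\lambda}k(\lambda)\,d\lambda$. The Cauchy–Schwarz inequality gives $\|\nu\|\le L^Ce^D$.

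*Step 3: the remainder.* With $z=s+2h$, the quantity to be bounded is $|B(z)E_+(z)|$, and $\psi(z)=\varphi(s-h)$. There are three ranges.

- If $z\le S$, it is at most $Ae^{-U(z)}\le L^Ce^{D-\psi(z)}$, by (6.6).
- If $S\le z\le S'$, every node is at least as close to $z$ as to $S'$ on the logarithmic scale. Thus $U(z)\ge U(S')$, and the quantity is at most $2(1+S')e^{\beta S'}\le C(1+z)e^{\beta z}$.
- If $z\ge S'$, it is at most $B(z)\overline E(z)=2(1+z)e^{\beta z}$.

In the last two ranges, (6.5) gives $e^{\beta z}\le Ce^{D-\psi(z)}$. $\square$
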